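# Condensation and Freezing of Oversmoothed Features on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On an undirected graph, the features of a deep graph convolutional network converge to the square roots of the degrees. On a directed graph with symmetric normalization, they converge to a Perron vector for which no formula is available. We describe this limit for sparse random directed graphs with $N$ nodes and prescribed bounded degrees, and we find two phase transitions. Before the first, the features are spread over the graph and an explicit share of them is explained by the degrees. After it, almost all of their squared norm lies on $N^{o(1)}$ nodes. At the second transition the spectral gap closes, the formula for the limiting Dirichlet energy changes, and a correction of order $1/\log^2N$ appears, whose constant we determine. The results hold for all diagonal normalizations that depend on node types. They describe the Perron eigenvalue and eigenvector of sparse nonnegative random matrices beyond the range of second-moment bounds.

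## 1 Introduction

Graph neural networks aggregate information from neighbors, and too many rounds of aggregation make them *oversmooth*. For graph convolutional networks (GCNs) on undirected graphs the end state is known: each channel becomes proportional to the vector of square roots of the degrees, and the Dirichlet energy vanishes (Oono and Suzuki, 2020; Cai and Wang, 2020). Collapse onto one direction has also been proved for attention and other nonnegative aggregations (Wu et al., 2023; Zhang et al., 2025).

Maskey et al. (2023) carried this theory to directed graphs. They use the *symmetrically normalized adjacency* (SNA) and its Dirichlet energy,
$$L=D_{\rm in}^{-1/2}AD_{\rm out}^{-1/2},\qquad \mathscr E(x)=\tfrac12\,\Re\operatorname{trace}\big(x^{\mathsf H}(I-L)x\big).$$
They show that a linear GCN aligns the features with the Perron vector $v$ of $L$, as does their graph heat equation in its lowest-frequency-dominant regime. The normalized energy then tends to $(1-\lambda_{\rm PF})/2$, where $\lambda_{\rm PF}$ is the Perron eigenvalue. They also observe that $\lambda_{\rm PF}<1$ on real directed graphs.

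This leaves the end state undescribed. How much energy remains? Do the features still encode the degrees? Are they spread over the graph at all? We answer these questions for random directed graphs with prescribed degrees.

### 1.1 Perron Vectors of Sparse Random Matrices

For the random walk on the directed configuration model, Bordenave et al. (2018) described the stationary distribution and Coste (2021) bounded the second eigenvalue. For weighted sparse digraphs with independent edges, Coste and Stephan (2021) determined the leading eigenvalues and eigenvectors when they exceed a threshold set by the second moments of the weights. Our first phase is the counterpart of that regime. Our main interest is what happens beyond it.

Neri and Metz (2020) and Metz and Neri (2021) studied leading eigenvalues and localization by the non-rigorous cavity method. Recent rigorous work concerns the bulk spectrum of regular digraphs (He and Huang, 2026) and delocalization at growing degree (Alt and Timhadjelt, 2026). We use the characteristic polynomial method of Bordenave et al. (2022), which Coste (2023) and Coste et al. (2024) adapted to sparse matrices.

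### 1.2 Directed Polymers

An entry of $L^t$ is a sum of products of weights along walks. On a tree, such sums *freeze*: at strong disorder a few paths dominate (Derrida and Spohn, 1988; Derrida et al., 1993). Cook and Derrida (1990) connected this to products of independent sparse matrices. A finite population produces a correction of order $1/\log^2N$ (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). The closest rigorous results on a single finite graph concern the minimum mean-weight cycle in a complete graph with exponential weights (Mathieu and Wilson, 2013; Ding et al., 2015), where the same correction appears. The Perron eigenvalue and eigenvector involve all walks, including those that revisit the same heavy regions many times.

### 1.3 Main Contributions

We show that one exponent $\kappa$, computed from the degree distribution, determines the end state of oversmoothing. The only exception comes from certain short cycles, which we treat separately.

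| Phase | Perron eigenvalue | Spectral gap | Nodes carrying the features |
|---|---|---|---|
| spread, $\kappa>2$ | mean-field value | open | order $N$ |
| condensed, $1<\kappa<2$ | mean-field value | open | $N^{o(1)}$ |
| frozen, $\kappa<1$ | strictly smaller | closes | $N^{o(1)}$ |

To our knowledge, these are the first proofs of the condensation and freezing transitions for the Perron vector of a random directed graph with bounded degrees.

Two arguments take us past the second-moment threshold. The first is a bound on fractional moments of random determinants, obtained by complex interpolation. The second deduces localization in the frozen phase from the exact constant in the $1/\log^2N$ correction.

## 2 Preliminaries

Fix a finite set $\mathcal T$ of node types. Type $\tau$ has degrees $d^{\rm in}_\tau,d^{\rm out}_\tau\in\{2,\dots,\Delta\}$ and a rational proportion $p_\tau>0$. Both degrees have the same mean $\bar d$. Take $Np_\tau$ nodes of each type, with $N\to\infty$ along values for which these numbers are integers. Give each node its in-stubs and out-stubs, and match the $M=N\bar d$ out-stubs to the in-stubs uniformly at random. Let $A_{ij}$ count the edges from $j$ to $i$.

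With high probability this graph is strongly connected and aperiodic, and its diameter is $O(\log N)$ (Bordenave et al., 2018; Caputo and Quattropani, 2020).

We allow any normalization $L=D_1AD_2$ in which $D_1,D_2$ are positive diagonal matrices with entries depending only on the type. Write $y_\tau=D_1(\tau)D_2(\tau)$. For the SNA, $y_\tau=(d^{\rm in}_\tau d^{\rm out}_\tau)^{-1/2}$. Let $v>0$ be the right Perron vector, and let $|\lambda_2|$ be the largest modulus among the eigenvalues other than $\lambda_{\rm PF}$. For $q>0$, put $\|v\|_q=(\sum_iv_i^q)^{1/q}$.

Limits and the symbols $o,O$ for random quantities are meant in probability. A statement made on an event may fail on a part of that event whose probability tends to zero.

**The exponent $\kappa$.** Define
$$\nu(\tau)=\frac{p_\tau d^{\rm in}_\tau d^{\rm out}_\tau}{\bar d},\qquad m(s)=\sum_\tau\nu(\tau)y_\tau^s,\qquad \psi=\log m,$$
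$$\lambda_*=\min_{0<s\le1}m(s)^{1/s},\qquad \kappa=\sup\{s>0:m(s)\le\lambda_*^s\}\in(0,\infty].$$
We have $\psi(0)\ge\log 2$, and $\psi$ is strictly convex unless $y$ is constant. Hence $\psi(s)/s$ decreases up to some point, possibly infinite, and increases afterwards. Throughout we assume $\kappa\ne1$, which leaves two cases.

- If $\kappa>1$, then $\lambda_*=m(1)$, and $m(q)<m(1)^q$ for $1<q<\kappa$.
- If $\kappa<1$, then $\kappa$ minimizes $\psi(s)/s$. In this case $\lambda_*<m(1)$, $\psi'(\kappa)=\log\lambda_*$ and $\psi''(\kappa)>0$.

## 3 The Limiting Dirichlet Energy

Paths and cycles always have distinct nodes, and their length is their number of nodes. The *word* of a path is its sequence of types. For a word $\omega$, put
$$\nu(\omega)=\prod_t\nu(\omega_t),\qquad w_\lambda(\omega)=\prod_t\frac{y_{\omega_t}}{\lambda}.$$
Paths and cycles inherit the weight $w_\lambda$ from their words.

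**Definition 3.1.** Let $\Lambda$ be the largest geometric mean of $y$ along a cycle. A cycle $C$ is a *trap* if $w_{\lambda_*}(C)\ge1$. The graph is *trap-free* if $\Lambda<\lambda_*$.

**Proposition 3.2.** *The total length of all traps is $O(1)$. The probability that the graph is trap-free tends to $e^{-\Theta}$, where*
$$\Theta=\sum_{\omega:\,w_{\lambda_*}(\omega)\ge1}\frac{\nu(\omega)}{|\omega|}<\infty .$$

The next theorem gives the Perron eigenvalue, and hence the limiting energy for the SNA. It also bounds the ratio $|\lambda_2|/\lambda_{\rm PF}$, which is the rate at which a linear GCN approaches its limit.

**Theorem 3.3.** *We have $\lambda_{\rm PF}=\max\{\lambda_*,\Lambda\}+o(1)$. On trap-free graphs the following holds.*

*$(\kappa>1)$ The gap $\lambda_{\rm PF}-|\lambda_2|$ is bounded away from zero in probability, and*
$$|\lambda_2|\le\max\Big\{\Lambda,\ \min_{1\le q\le2}m(q)^{1/q}\Big\}+o(1).$$

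*$(\kappa<1)$ We have $|\lambda_2|\ge(1-2/\log N)\lambda_{\rm PF}$, and*
$$\log\lambda_{\rm PF}=\log\lambda_*-(1+o(1))\,\varepsilon_N,\qquad \varepsilon_N:=\frac{\pi^2\kappa\,\psi''(\kappa)}{2\log^2N}.$$

For the SNA, $m(1)$ is the Hellinger affinity of the two degree sequences,
$$h=\frac1M\sum_i\sqrt{d_i^{\rm in}d_i^{\rm out}}.$$
On trap-free graphs with $\kappa>1$, the limiting Dirichlet energy is therefore
$$\frac1{4M}\sum_i\Big(\sqrt{d_i^{\rm in}}-\sqrt{d_i^{\rm out}}\Big)^2+o(1).$$
For $\kappa<1$ it is strictly larger. The proofs are in Appendix B.

## 4 The Limiting Features

Suppose $\kappa>1$. Let $\tau^*$ be a random type with law $p_\tau d_\tau^{\rm out}/\bar d$. On the tree in which each node has an independent type with this law and $d^{\rm in}$ children, define
$$W_0=1,\qquad W_{t+1}=\frac{y_{\tau^*}}{m(1)}\sum_{k=1}^{d^{\rm in}_{\tau^*}}W_t^{(k)}.$$
This martingale converges in $L^q$ whenever $1<q\le2$ and $m(q)<m(1)^q$ (Biggins, 1992). Call its limit $W$. Since $\mathbb EW=1$ and $\mathbb P(W=0)\le\mathbb P(W=0)^2$, we have $W>0$ almost surely. For $\tau$ with law $p$ and independent copies $W^{(k)}$, set
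$$V=D_1(\tau)\sum_{k=1}^{d_\tau^{\rm in}}W^{(k)}.$$

**Theorem 4.1.** *Normalize $v$ to have mean one. On trap-free graphs the following holds.*

1. *If $1<q\le2$ and $q<\kappa$, the empirical distribution of the entries of $v$ converges to the law of $V/\mathbb EV$ in the $q$-Wasserstein distance.*
2. *If $\kappa>2$, every set of $o(N)$ nodes carries a fraction $o(1)$ of $\|v\|_2^2$.*
3. *If $\kappa<2$, then $\|v\|_\kappa\le N^{o(1)}\|v\|_\infty$. In particular, some set of $N^{o(1)}$ nodes carries a fraction $1-o(1)$ of $\|v\|_2^2$.*

*On the event $\Lambda>\lambda_*$, we have $\|v\|_1=O(1)\|v\|_\infty$.*

The remaining event $\Lambda=\lambda_*$ is empty unless $\lambda_*$ is itself a geometric mean of values of $y$.

For the SNA, $m(2)=1/\bar d$, so $\kappa>2$ means $\bar dh^2>1$. We can now say how much of the undirected description survives.

**Corollary 4.2.** *Let $L$ be the SNA and let $\kappa\ne2$. On trap-free graphs,*
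$$\cos^2\angle\big(v,\sqrt{d^{\rm in}}\big)\longrightarrow\frac{\max\{\bar d-h^{-2},\,0\}}{\bar d-1}.$$

The limit equals one for balanced graphs and decreases to zero at the condensation threshold. The proofs are in Appendix C.

## 5 Normalizations and Fractional Exponents

If $\max_\tau y_\tau<m(1)$, then $\kappa=\infty$ and there are no traps. This holds for $A$, $D_{\rm in}^{-1}A$ and $AD_{\rm out}^{-1}$. Among the four standard normalizations, only the symmetric one can condense in this model. It needs a strong imbalance to do so, since the same criterion applies whenever $h>1/2$.

**Example 5.1.** Give $0.1\%$ of the nodes degrees $(2,D)$, another $0.1\%$ degrees $(D,2)$, and all others degrees $(2,2)$. Evaluating the formulas for the SNA gives all three phases.

| $D$ | $\bar d$ | $h$ | $\lambda_*$ | Phase |
|---|---|---|---|---|
| 800 | 2.798 | 0.742 | 0.742 | spread |
| 3200 | 5.198 | 0.415 | 0.415 | condensed |
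| 20000 | 21.998 | 0.109 | 0.099 | frozen |

Maskey et al. (2023) define the fractional graph Laplacian $L^\alpha$ by raising the singular values of the SNA to the power $\alpha$. An elementary perturbation argument, given in Appendix D, shows that a large exponent undoes condensation.

**Proposition 5.2.** *Let $L$ be the SNA of any directed graph with positive degrees, and let $\sigma_2$ be its second singular value. Suppose $\alpha>0$ and $\sigma_2^\alpha<h^2/6$. Then $L^\alpha$ has exactly one eigenvalue of modulus greater than $h/2$. The angle between its eigenvector and $\sqrt{d^{\rm in}}$ has sine at most $2\sigma_2^\alpha/h$.*

## 6 Conclusion

On directed graphs, oversmoothing need not produce features that are spread out or that reflect the degrees. With symmetric normalization and bounded degrees, the features can concentrate on a subpolynomial number of nodes. We located this transition exactly, together with a second one at which the limiting energy changes form and the spectral gap closes.

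**Limitations and Future Work.** Our theorems concern linear propagation on random graphs with finitely many types and minimum degree two. We do not treat $\kappa=1$, the question of condensation at $\kappa=2$, or the eigenvector when $\Lambda=\lambda_*$. We expect, but do not prove, that a fixed fraction of the squared norm lies on $O(1)$ nodes in the condensed phase and on polylogarithmically many nodes in the frozen phase.

## A Auxiliary Results

Let $Y=D_1D_2$. We work with $B=YA=D_2LD_2^{-1}$ and its Perron vector $u=D_2v$, whose entries differ from those of $v$ by bounded factors.

We use two standard properties of the configuration model, both consequences of the method of moments.

- For fixed $k$, the cycles of length at most $k$ are disjoint with high probability. Their words, up to rotation, converge to those of a Poisson process $\mathcal P$ with intensity $\nu(\omega)/|\omega|$.
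- The empirical distribution of in-neighborhoods of any fixed depth converges to the law of the tree of Section 4, with root type drawn from $p$.

**Lemma A.1.** *For large $N$ and all words $\omega,\omega'$:*

1. *the expected number of paths with word $\omega$ is at most $2M\nu(\omega)$;*
2. *the expected number of rooted cycles with word $\omega$ is at most $2\nu(\omega)$;*
3. *the expected number of rooted cycles with word $\omega$, together with an edge from the root to the start of a disjoint path with word $\omega'$, is at most $2\Delta\nu(\omega)\nu(\omega')$.*

*Proof.* Suppose the structure has $\ell$ nodes, of which $n_\tau$ have type $\tau$. Any $j$ compatible stub pairs are present with probability $1/(M(M-1)\cdots(M-j+1))$. Counting the choices of nodes and stubs gives the stated bounds with $2$ replaced by
$$\prod_\tau\prod_{j<n_\tau}\Big(1-\frac j{Np_\tau}\Big)\Big/\prod_{t=1}^\ell\Big(1-\frac{t-1}M\Big).$$
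The $t$-th smallest of the numbers $j/(Np_\tau)$ is at least $(t-|\mathcal T|)/N$. Since $M\ge2N$, this is at least $(t-1)/M$ once $t\ge2|\mathcal T|$. The ratio is therefore at most $1+O(1/N)$, uniformly in the words. ∎

The next lemma replaces walks by paths and cycles. Its induction is the one familiar from the local lemma (Shearer, 1985).

**Lemma A.2.** *Let $S$ be a set of nodes and let $K$ be the restriction of $B/\lambda$ to $S$. Let $\mathcal C_0$ be a family of disjoint cycles in $S$ with $w_\lambda<1$, and put $Z_0=\prod_{C\in\mathcal C_0}(1-w_\lambda(C))$. Suppose the other cycles in $S$ have total weight $\delta<Z_0$. Then $K$ has spectral radius less than one, and $\det(I-K)\ge Z_0-\delta$. If $\lambda=\lambda_{\rm PF}$, then for $i\in S$,*
$$u_i\le\frac1{Z_0-\delta}\sum_{\gamma}w_\lambda(\gamma)\sum_{j\notin S}A_{\gamma_1j}u_j, \tag{1}$$
*where $\gamma$ runs over the paths in $S$ ending at $i$, and $\gamma_1$ is the first node of $\gamma$.*

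*Proof.* For a family $\mathcal F$ of cycles, let $Z(\mathcal F)$ be the sum of $\prod(-w_\lambda(C))$ over its subfamilies of disjoint cycles. We claim that
$$Z_0-\sum_{C\in\mathcal F\setminus\mathcal C_0}w_\lambda(C)\le Z(\mathcal F)\le1 .$$
This is clear if $\mathcal F\subseteq\mathcal C_0$. Otherwise take $C\in\mathcal F\setminus\mathcal C_0$, and let $\mathcal F'$ consist of the members of $\mathcal F$ disjoint from $C$. Then $Z(\mathcal F)=Z(\mathcal F\setminus\{C\})-w_\lambda(C)Z(\mathcal F')$, and the claim follows by induction.

For the family of all cycles in $S$, we have $Z=\det(I-K)$. The same argument gives $\det(I-tK)>0$ for $0\le t\le1$, so the Perron root of $K$ is less than one.

By Cramer's rule, $\det(I-K)\,(I-K)^{-1}_{ik}$ is a sum over paths from $k$ to $i$. Each term is the product of the edge weights along the path, times $Z$ of the cycles avoiding it. The latter factor lies in $(0,1]$. Finally, $u|_S=(I-K)^{-1}f$ with $f_k=(y_k/\lambda)\sum_{j\notin S}A_{kj}u_j$, which gives (1). ∎

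**Lemma A.3.** *Let $P$ be a uniform $M\times M$ permutation matrix and let $1\le q\le2$. Let $R$ be a complex matrix with at most $D$ nonzero entries per row and $M^{-1}\sum_{a,b}|R_{ab}|^q\le\theta<1$. Then*
$$\|\det(I-PR)\|_{L^q}\le C(\theta,D).$$

*Proof.* Write $\det(I-PR)=\sum_k(-1)^ke_k$, where $e_k$ is the sum of the principal $k\times k$ minors of $PR$.

*Case $q=1$.* The minor on $I$ equals $\pm\det R_{JI}$, where $J$ is a uniform $k$-set. For fixed $J$, the sum $\sum_I|\det R_{JI}|$ is at most the product of the absolute row sums over $J$. Maclaurin's inequality gives $\mathbb E|e_k|\le\theta^k$.

*Case $q=2$.* We use exterior powers, as Hall et al. (2018) do for expected characteristic polynomials. Let $e=\mathbf 1/\sqrt M$ and $E=e^\perp$. Then $e_k=\operatorname{trace}(\wedge^kP\,\wedge^kR)$, and
$$\wedge^k\mathbb C^M=\wedge^kE\ \oplus\ \big(e\wedge\wedge^{k-1}E\big).$$
For $j<M$, the representation $\wedge^jE$ of the symmetric group is irreducible, of dimension $\binom{M-1}j\ge\binom Mj/(j+1)$. For an irreducible representation $\varrho$, Schur orthogonality gives $\mathbb E|\operatorname{trace}(\varrho(P)T)|^2=\|T\|_F^2/\dim\varrho$.

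Maclaurin's inequality for the squared singular values gives $\|\wedge^kR\|_F^2\le\binom Mk\theta^k$. On the second summand, the Frobenius norm of $\wedge^kR$ is at most $\|Re\|_2\|\wedge^{k-1}R\|_F$, and $\|Re\|_2^2\le D\theta$. Hence
$$\|e_k\|_{L^2}\le\big(\sqrt{k+1}+\sqrt{Dk}\big)\theta^{k/2},$$
which is summable.

*Case $1<q<2$.* For $1/2\le\Re\zeta\le1$, let $R(\zeta)$ have entries $(R_{ab}/|R_{ab}|)\,|R_{ab}|^{q\zeta}$, with zero entries kept zero. The function $\zeta\mapsto\det(I-PR(\zeta))$ is bounded and analytic in the strip. The first case bounds it in $L^1$ on the line $\Re\zeta=1$, and the second bounds it in $L^2$ on $\Re\zeta=1/2$. The three-lines theorem for $L^p$ spaces bounds it in $L^q$ at $\zeta=1/q$, where $R(\zeta)=R$. ∎

The last lemma produces paths. A *marked* path is a path together with an in-stub of its first node and an out-stub of its last node.

**Lemma A.4.** *Let $\ell\le\log^5N$, let $\mathbb Q$ be a law on $\mathcal T^\ell$, and let $\mathcal W$ be a subset of its support. Put $r_t(\omega)=\mathbb Q(\omega_t\mid\omega_1,\dots,\omega_{t-1})/\nu(\omega_t)$. Suppose that, for some fixed $\eta>0$,*
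$$\prod_{t\in I}r_t(\omega)\le N^{1-\eta}\qquad\text{for all }\omega\in\mathcal W\text{ and all intervals }I.$$
*Let $X_j$ be the sum of $M^{-1}\prod_tr_t$ over the marked paths that start at $j$ and have word in $\mathcal W$. Then $\sum_jX_j=\mathbb Q(\mathcal W)+o(1)$. If moreover $\sum_k\prod_{t\le k}r_t=O(1)$ uniformly on $\mathcal W$, then $\mathbb E\sum_jX_j^2=O(1/N)$.*

*Proof.* A *passage* is a node with one of its in-stubs and one of its out-stubs. There are $M\nu(\tau)$ passages of type $\tau$. Draw a word from $\mathbb Q$ and then an independent uniform passage for each letter, and call the result $\Gamma$. Given the past, a specified passage has probability $r_t/M$.

Call $\Gamma$ *good* if its word lies in $\mathcal W$ and its nodes are distinct. This has probability $\mathbb Q(\mathcal W)+o(1)$. A good $\Gamma$ prescribes $\ell-1$ stub pairs, and $X=\sum_jX_j$ is $M^{\ell-1}$ times the probability over $\Gamma$ that it is good and these pairs are edges. Hence $\mathbb EX=\mathbb Q(\mathcal W)+o(1)$, and
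$$\mathbb EX^2\le(1+o(1))\,\mathbb E\big[M^{|\Gamma\cap\Gamma'|};\ \Gamma,\Gamma'\text{ good}\big].$$
Here $\Gamma'$ is an independent copy and $|\Gamma\cap\Gamma'|$ counts common stub pairs.

Fix a good $\Gamma'$. The common pairs form maximal runs, and a run of $k$ pairs occupies $k+1$ consecutive positions in both sequences. Distinct runs occupy disjoint positions. There are at most $\ell^3$ choices for the positions and length of a run. These determine its passages in $\Gamma$ up to $\Delta^2$ choices. Given the past, the probability of drawing those passages while respecting the interval bound is at most $N^{1-\eta}M^{-k-1}$.

Conditioning on the runs in order, each contributes a factor at most $\ell^3\Delta^2N^{1-\eta}/M=o(1)$ to the expectation. Thus $\mathbb EX^2\le\mathbb Q(\mathcal W)^2+o(1)$, which proves the first claim.

For $\sum_jX_j^2$, both sequences start at the same node. They begin with a run of $k\ge0$ common pairs, along which their words agree. Summed over $k$, this run contributes at most
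$$\Delta^2M^{-1}\sum_k\prod_{t\le k+1}r_t(\Gamma')=O(1/N).$$
The other runs contribute a factor $1+o(1)$ as before. ∎

## B Appendix for Section 3

### B.1 Traps and the First-Order Upper Bound

*Proof of Proposition 3.2.* If $\kappa>1$, fix $q\in(1,\kappa)$. The words of length $\ell$ with $w_{\lambda_*}\ge1$ have $\nu$-mass at most $(m(q)/\lambda_*^q)^\ell$, which decays exponentially.

If $\kappa<1$, then $\hat\nu(\tau)=\nu(\tau)(y_\tau/\lambda_*)^\kappa$ is a probability distribution. Under it, $S=\log w_{\lambda_*}$ is a sum of $\ell$ independent, identically distributed, nondegenerate variables. By the Berry–Esseen theorem, $S$ lies in any unit interval with probability $O(\ell^{-1/2})$. Since $0<\kappa<1$,
$$\sum_{|\omega|=\ell}\nu(\omega)\min\{1,w_{\lambda_*}(\omega)\}=\hat{\mathbb E}\big[e^{-\kappa S}\min\{1,e^S\}\big]=O(\ell^{-1/2}). \tag{2}$$

In both cases $\Theta<\infty$. By Lemma A.1, the expected number of traps longer than $k$ tends to zero as $k\to\infty$, uniformly in $N$. The Poisson limit for short cycles finishes the proof. ∎

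Clearly $\lambda_{\rm PF}\ge\Lambda$. For the upper bound, fix $\delta>0$ and put $s=\min\{\kappa,1\}$, $\lambda'=\lambda_*+\delta$ and $\theta=m(s)/\lambda'^s<1$. Lemma A.1 gives
$$\mathbb E\sum_{|C|>k}w_{\lambda'}(C)^s\le2\sum_{\ell>k}\theta^\ell. \tag{3}$$
Let $\lambda=\max\{\lambda_*,\Lambda\}+\delta$. Every cycle has $w_\lambda\le1-c$ for some $c=c(\delta)>0$, and so $w_\lambda\le w_{\lambda'}^s$. By (3), the product
$$\prod_C(1-w_\lambda(C))\ge\exp\Big(-c^{-1}\sum_Cw_\lambda(C)\Big)$$
is bounded away from zero in probability.

Let $\mathcal C_0$ be the cycles of length at most $k$. By (3), Lemma A.2 applies to the whole graph with probability arbitrarily close to one when $k$ is large. Hence $\lambda_{\rm PF}\le\max\{\lambda_*,\Lambda\}+o(1)$. The bound $\lambda_{\rm PF}\ge\lambda_*-o(1)$ is proved in the next two subsections.

### B.2 Proof of Theorem 3.3 for $\kappa>1$

Fix $q\in(1,2]$ with $q<\kappa$. The disc $\mathbb D=\{z:|z|^qm(q)<1\}$ contains $1/m(1)$. Define
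$$F_N(z)=\det(I-zB),\qquad\varphi(z)=\operatorname{adj}(I-zB)f,\qquad f_i=y_id_i^{\rm in}.$$

Write $A=J_{\rm in}PJ_{\rm out}$, where $P$ is the random matching and $J_{\rm in},J_{\rm out}$ record the node of each stub. Then $F_N(z)=\det(I-PR)$ with $R=zJ_{\rm out}YJ_{\rm in}$, and $M^{-1}\sum|R_{ab}|^q=|z|^qm(q)$.

Let $\mathbf e_i$ be the $i$-th coordinate vector. Since $f=YJ_{\rm in}P\mathbf 1$,
$$F_N(z)+\delta\varphi_i(z)=\det\big(I-zB+\delta f\mathbf e_i^{\mathsf T}\big)=\det\big(I-P(R-\delta\mathbf 1\mathbf e_i^{\mathsf T}YJ_{\rm in})\big).$$
The perturbation has at most $\Delta$ entries per row, each of size $O(\delta)$. On any circle $|z|=r$ in $\mathbb D$, Lemma A.3 therefore applies to both determinants for a small fixed $\delta$. By Cauchy's formula, the Taylor coefficients satisfy
$$\|F_{N,k}\|_{L^q}+\max_i\|\varphi_{i,k}\|_{L^q}\le C_r\,r^{-k}. \tag{4}$$

Thus $F_N$ is tight among analytic functions on $\mathbb D$. Expanding the determinant in cycles shows that its coefficients converge jointly in law to those of
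$$F(z)=\prod_{\omega\in\mathcal P}(1-\zeta_\omega),\qquad\zeta_\omega=w_1(\omega)z^{|\omega|}.$$
Hence $F_N\to F$ in law, locally uniformly on $\mathbb D$. This holds jointly with the short cycles and, by Proposition 3.2, with the indicator of being trap-free.

To find the zeros of $F$, let $T_\ell$ be the sum of $w_1$ over the points of $\mathcal P$ of length $\ell$. Then $\mathbb ET_\ell=m(1)^\ell/\ell$, and as formal series
$$F(z)=(1-m(1)z)\,G(z),\qquad G(z)=\exp\Big(-\sum_\ell(T_\ell-\mathbb ET_\ell)z^\ell\Big)\prod_{\omega\in\mathcal P}(1-\zeta_\omega)e^{\zeta_\omega}.$$
The product converges on $\mathbb D$, because $\mathbb E\sum|\zeta_\omega|^q<\infty$ and $q\le2$. Compensated Poisson summation has norm at most $2$ on $L^1$ and norm $1$ on $L^2$. Interpolation gives $\|T_\ell-\mathbb ET_\ell\|_{L^q}\le2m(q)^{\ell/q}$, so the series in the exponential also converges on $\mathbb D$.

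The zeros of $F$ in $\mathbb D$ are therefore $1/m(1)$ and the solutions of $\zeta_\omega=1$. Hurwitz's theorem gives $\lambda_{\rm PF}\ge m(1)-o(1)$. Without traps, $G$ has no zero in $|z|\le1/m(1)$, hence none in a slightly larger random disc. This gives the gap. Choosing $q$ to minimize $m(q)^{1/q}$ gives the bound on $|\lambda_2|$. ∎

### B.3 Proof of Theorem 3.3 for $\kappa<1$

We use the oscillating profiles of Brunet and Derrida (1997). Let $g$ be real-analytic with $g'(\kappa)=0$ and $g''(\kappa)>0$. The implicit function theorem, applied to $\Im g(a+ib)/b$, gives for small $b$ a real number $a=\kappa+O(b^2)$ such that
$$g(a+ib)\ \text{ is real and equals }\ g(\kappa)-\tfrac12g''(\kappa)b^2+O(b^3). \tag{5}$$

**Lower bound.** Fix $\beta\in(0,1)$, and put $H=\beta\kappa^{-1}\log N$ and $b=\pi/H$. Apply (5) to $g(z)=\psi(z)/z$, for which $g''(\kappa)=\psi''(\kappa)/\kappa$. Define $\lambda$ by
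$$\log\lambda=g(a+ib)=\log\lambda_*-(\beta^{-2}+o(1))\varepsilon_N .$$
With $\xi_\tau=\log(y_\tau/\lambda)$, we have $\sum_\tau\nu(\tau)e^{(a+ib)\xi_\tau}=1$. Set
$$\Psi(x)=e^{ax}\sin(bx)\mathbf 1_{(0,H)}(x),\qquad\tilde\Psi(x)=\sum_\tau\nu(\tau)\Psi(x+\xi_\tau).$$
The sine is nonpositive just outside $(0,H)$, so $\tilde\Psi\ge\Psi$. Since $\log\lambda_*=\psi'(\kappa)$, the steps $\xi_\tau$ include values of both signs that are bounded away from zero. A step towards the center shows that $\tilde\Psi\ge c/H$ on $(0,H)$.

Generate a word of length $\ell=\lceil\log^4N\rceil$ as follows. Start at $x_0=H/2$. From $x$, choose $\tau$ with probability $\nu(\tau)\Psi(x+\xi_\tau)/\tilde\Psi(x)$ and move to $x+\xi_\tau$. The position stays in $(0,H)$, so the word has $w_\lambda\ge e^{-H}$.

Here $r_t=\Psi(x_t)/\tilde\Psi(x_{t-1})$. By telescoping, a product of the $r_t$ over an interval is at most $\sup\Psi/\inf_{(0,H)}\tilde\Psi=O(N^\beta\log N)$. By Lemma A.4, the graph contains a path with such a word with high probability.

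Closing the path in $O(\log N)$ steps gives a closed walk of length at least $\ell$ and weight $w_\lambda\ge N^{-O(1)}$. Thus $\log\lambda_{\rm PF}\ge\log\lambda-O(\log^{-3}N)$. Letting $\beta\uparrow1$, we obtain, with or without traps,
$$\log\lambda_{\rm PF}\ge\log\lambda_*-(1+o(1))\varepsilon_N. \tag{6}$$

For the converse, call a word *$\beta$-confined* if every block of consecutive letters has $w_{\lambda_*}\le N^{\beta/\kappa}$. A cycle is confined if all paths along it are.

**Lemma B.1.** *Let $\beta>0$, $0\le c<\beta^{-2}$ and $\lambda=\lambda_*e^{-c\varepsilon_N}$.*

1. *There are constants $C,c'>0$ and an exponent $q=\kappa+O(1/\log N)$ such that, for large $N$ and all $\ell$,*
$$\sum_{|\omega|=\ell,\ \omega\text{ confined}}\nu(\omega)w_\lambda(\omega)^q\le Ce^{-c'\ell/\log^2N}.$$
2. *For every $\delta\in(0,1/2]$ there are $k$ and $z>0$ with the following property for large $N$. Outside an event of probability $\delta$, on trap-free graphs, the cycles of length at most $k$ are disjoint, have $w_\lambda<1$, and satisfy $\prod(1-w_\lambda)\ge z$. Moreover, the longer confined cycles have total weight at most $\delta z$.*

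*Proof.* (1) Choose $\eta>0$ with $c<\beta^{-2}(1+4\eta)^{-2}$. Put $H=\beta\kappa^{-1}\log N$, $D=\eta H$ and $b=\pi/(H+4D)$. Apply (5) to $g(z)=\psi(z)-z\log\lambda_*$. This gives
$$\mu:=g(a+ib)=-\frac{(1+o(1))\,\kappa\,\varepsilon_N}{\beta^2(1+4\eta)^2}.$$
Let $\xi_\tau=\log(y_\tau/\lambda_*)$, $\Psi(x)=e^{ax}\sin(b(x+2D))$ and $q=a+1/D$. Then
$$\sum_\tau\nu(\tau)\Psi(x+\xi_\tau)=e^\mu\Psi(x),$$
and $\Psi>0$ on $[-D,H+D]$. On $[-D,0]$ we have $\Psi'/\Psi\le q$, hence $\Psi(0)e^{qx}\le\Psi(x)$.

For a word $\omega$, let $S_0=0,S_1,\dots,S_\ell$ be the partial sums of $\xi$. Put $I=\min_tS_t$ and $x=S_\ell-I$. If $\omega$ is confined, then $x\in[0,H]$, and we set $\Phi(\omega)=e^{qI}\Psi(x)$. Otherwise we set $\Phi(\omega)=0$.

Appending a letter $\tau$ to a confined word gives $\Phi(\omega\tau)\le e^{qI}\Psi(x+\xi_\tau)$. This is immediate if $x+\xi_\tau\ge0$, and otherwise it is the inequality on $[-D,0]$. By induction,
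$$\sum_{|\omega|=\ell}\nu(\omega)\Phi(\omega)\le e^{\mu\ell}\Psi(0).$$
On $[0,H]$ we have $\Psi(x)\ge e^{ax}\Psi(0)$. A confined word therefore satisfies $w_{\lambda_*}^q=e^{qI+qx}\le e^{1/\eta}\Phi/\Psi(0)$. The sum in (1) is at most $e^{1/\eta}e^{(\mu+qc\varepsilon_N)\ell}$, and the choice of $\eta$ gives the claim.

(2) Let $R_k$ be the sum of $\min\{1,w_\lambda\}$ over the confined cycles longer than $k$. Apply Lemma A.1, using equation (2) for lengths up to $K\log^2N$, and using part 1 with $\min\{1,w\}\le w^q$ for greater lengths. For each fixed $K\ge1$ this gives
$$\mathbb ER_k\le C_Kk^{-1/2}+Ce^{-c'K}.$$
Hence $\lim_k\limsup_N\mathbb ER_k=0$.

Choose $k_0$ such that $R_{k_0}\le1/2$ outside probability $\delta/4$. On trap-free graphs, the cycles of length at most $k_0$ have weights bounded away from one, and their number is tight. Their product $\prod(1-w_\lambda)$ is thus at least some $2z>0$ outside probability $\delta/4$.

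For any fixed $k$, the cycles with lengths in $(k_0,k]$ are confined when $N$ is large. They contribute a factor at least $1-R_{k_0}\ge1/2$. Finally choose $k$ such that $R_k\le\delta z$ outside probability $\delta/4$. ∎

**Upper bound.** Let $\beta>1$. A path that is not confined contains a subpath whose weight $w_{\lambda_*}$ exceeds $N^{\beta/\kappa}$ while that of no proper prefix does. The words of such subpaths form a prefix-free set. Their $\hat\nu$-mass is at most one, so their $\nu$-mass is at most $N^{-\beta}$. By Lemma A.1, all paths are confined with high probability.

Given $0\le c<1$, choose $\beta>1$ with $c<\beta^{-2}$. On trap-free graphs, Lemmas B.1 and A.2 give $\lambda_{\rm PF}<\lambda_*e^{-c\varepsilon_N}$. Together with (6), this proves the expansion.

**Closing of the gap.** Apply Lemma B.1 with $c=0$ and $\beta=2$. Lemma A.2 gives
$$\sum_{\ell\ge1}\frac{\operatorname{trace}(B/\lambda_*)^\ell}{\ell}=-\log\det(I-B/\lambda_*)\le-\log Z_0+2\delta .$$
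The closed walks that wind around a single cycle of length at most $k$ contribute exactly $-\log Z_0$. Those among them with at least $\log^2N$ steps contribute $o(1)$. All contributions are nonnegative, so the terms with $\ell\ge\log^2N$ sum to at most $2\delta+o(1)$.

Suppose $|\lambda_2|<(1-2/\log N)\lambda_{\rm PF}$. Then $\operatorname{trace}B^\ell\ge(1-1/N)\lambda_{\rm PF}^\ell$ for $\ell\ge\log^2N$. By (6), the terms with $\log^2N\le\ell\le2\log^2N$ sum to at least a positive constant that does not depend on $\delta$. This is a contradiction for small $\delta$. ∎

## C Appendix for Section 4

### C.1 Proof of Theorem 4.1

**Parts 1 and 2.** We continue from Appendix B.2. By Skorokhod's representation, we may assume that $F_N\to F$ almost surely, together with the indicator of being trap-free. Since $(I-zB)\varphi(z)=F_N(z)f$, the vector $\varphi(1/\lambda_{\rm PF})$ is a multiple of $u$.

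Put $f_t=m(1)^{-t-1}B^tf$. By local convergence, for fixed $K$ the empirical law of $(f_0,\dots,f_K)$ converges, jointly with the types, to that of the bounded variables $(U_0,\dots,U_K)$. Here
$$U_t=\frac{y_\tau}{m(1)}\sum_{k\le d^{\rm in}_\tau}W_t^{(k)}\ \longrightarrow\ U=\frac{D_2(\tau)V}{m(1)}\quad\text{in }L^q .$$

Write $G(z)=\sum_kc_k(m(1)z)^k$. Then $\sum|c_k|<\infty$, and without traps $\sum c_k=G(1/m(1))\ne0$. As formal series, $\varphi(z)=F_N(z)\sum_tz^tB^tf$. Since $\lambda_{\rm PF}\to m(1)$, the Taylor polynomial of $\varphi$ of degree $K$, evaluated at $1/\lambda_{\rm PF}$, equals
$$m(1)\sum_{t\le K}\big(c_{K-t}+o(1)\big)f_t .$$

Choose $1/m(1)<r'<r$ with $r\in\mathbb D$. When $1/\lambda_{\rm PF}\le r'$, the remainder is bounded in the norm $N^{-1/q}\|\cdot\|_q$ by a random variable of mean $O((r'/r)^K)$, by (4). Moreover, for fixed $(c_k)$, the sum $\sum_{t\le K}c_{K-t}U_t$ tends to $G(1/m(1))U$ in $L^q$.

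Let $N\to\infty$ and then $K\to\infty$. The empirical law of $\varphi(1/\lambda_{\rm PF})$ converges in $q$-Wasserstein distance, jointly with the types, to that of a nonzero multiple of $U$. Multiplying by $D_2^{-1}$ and normalizing proves part 1.

If $\kappa>2$, we may take $q=2$. The squares of the entries are then uniformly integrable, which gives part 2.

**Part 3 for $1<\kappa<2$.** Part 1 gives $\|u\|_\kappa\le\|u\|_q=O(N^{1/q})$ for every $q\in(1,\kappa)$. It remains to show that $\|u\|_\infty\ge N^{1/\kappa-o(1)}$.

Write $w=w_{\lambda_*}$. Both $\nu\cdot(y/\lambda_*)$ and $\nu\cdot(y/\lambda_*)^\kappa$ are probability distributions. By strict convexity of $\psi$, the mean of $\log(y/\lambda_*)$ is some $-\mu_1<0$ under the first and some $\mu_2>0$ under the second.

Fix $\beta\in(0,1)$. Let $\mathbb Q$ draw $\ell_1$ independent letters from the first distribution, followed by $\ell_2$ from the second, where
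$$\ell_1=\lceil4\log N/\mu_1\rceil,\qquad \ell_2=\lfloor\beta\log N/(\kappa\mu_2)\rfloor.$$
Let $\mathcal W$ consist of the words with two properties:

- within each part, all partial sums of $\log(y/\lambda_*)$ are within $(\log N)^{2/3}$ of their means;
- for $k\le\ell_1$, the $k$-th partial sum is at most $K-\mu_1k/2$.

For a large constant $K$, Kolmogorov's inequality and the strong law give $\mathbb Q(\mathcal W)\ge1/2$. On $\mathcal W$, products of the $r_t$ over intervals are at most $N^{\beta+o(1)}$, and the prefix products have bounded sum. Lemma A.4 gives $\sum_jX_j\ge1/2-o(1)$ and $\sum_jX_j^2=O(1/N)$.

Since $V>0$, part 1 shows that the proportion of nodes with $u_j<\delta$ is arbitrarily small for small $\delta$. By Cauchy–Schwarz, these nodes contribute little to $\sum_jX_j$. Hence $\sum_jX_ju_j$ is bounded away from zero in probability.

The second part of a word in $\mathcal W$ has weight $N^{\beta/\kappa+o(1)}$, so $\prod_tr_t=w\cdot N^{\beta-\beta/\kappa+o(1)}$. Each path has at most $\Delta^2$ markings. Summing over the paths with word in $\mathcal W$, we get
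$$\sum_\gamma w(\gamma)\,u_{\gamma_1}\ge N^{1-\beta+\beta/\kappa-o(1)} .$$
These paths have length $O(\log N)$, so replacing $\lambda_*$ by $\lambda_{\rm PF}$ changes their weights by a factor $N^{o(1)}$. Let $J$ be the set of their endpoints. Iterating $u=Bu/\lambda_{\rm PF}$ gives
$$\sum_{i\in J}u_i\ge N^{1-\beta+\beta/\kappa-o(1)}.$$
Since $\sum_{|\omega|=\ell_2}\nu(\omega)w(\omega)^\kappa=1$, Lemma A.1 applied to the second parts gives $|J|\le N^{1-\beta+o(1)}$. Thus $\|u\|_\infty\ge N^{\beta/\kappa-o(1)}$, and we let $\beta\uparrow1$.

**Part 3 for $\kappa<1$.** Rescale so that $\|u\|_\infty=1$. Fix $\beta\in(0,1)$ and $1<c<\beta^{-2}$, and let $\lambda=\lambda_*e^{-c\varepsilon_N}$. By Theorem 3.3, $\lambda\le\lambda_{\rm PF}\le\lambda_*$. With $C_0=\max_\tau y_\tau/\lambda_*$, define
$$S=\{i:u_i>C_0N^{-\beta/\kappa}\}.$$
For any path $\gamma$, the eigenvalue equation gives $1\ge u_{\gamma_1}w_{\lambda_*}(\gamma)/C_0$. Hence every path in $S$ is $\beta$-confined.

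By part 2 of Lemma B.1, inequality (1) applies to $S$ with a prefactor $O(1)$. For $i\in S$,
$$u_i\le O(1)\,N^{-\beta/\kappa}\sum_{\gamma\text{ confined, ending at }i}w_\lambda(\gamma).$$
Let $q=\kappa+O(1/\log N)$ be the exponent of Lemma B.1, so that $q<1$ for large $N$. Subadditivity of $x\mapsto x^q$, Lemma A.1 and part 1 of Lemma B.1 give
$$\sum_iu_i^q\le O(N^{-\beta})\Big(N+\sum_{\gamma\text{ confined}}w_\lambda(\gamma)^q\Big)=O\big(N^{1-\beta}\log^2N\big).$$
The quantities $\|u\|_q$ and $\|u\|_\kappa$ differ by a factor at most $N^{|1/q-1/\kappa|}=O(1)$. Letting $\beta\uparrow1$ gives $\|u\|_\kappa\le N^{o(1)}$.

In both cases of part 3, the $k$-th largest entry of $v$ is at most $k^{-1/\kappa}N^{o(1)}\|v\|_\infty$. Since $2/\kappa>1$, summing the squares over $k$ proves the last assertion of part 3.

**The event $\Lambda>\lambda_*$.** Traps have length $O(1)$, and there are finitely many words of each length. Outside an event of small probability, we therefore have $\lambda_{\rm PF}\ge\Lambda\ge\lambda'=\lambda_*+\delta$ for a fixed $\delta>0$.

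Let $S$ be the set of nodes on no cycle of length at most $k$. By (3), for large $k$ the cycles in $S$ have total weight at most $1/2$, again outside an event of small probability. Apply (1) with $\mathcal C_0=\emptyset$, raise it to the power $s=\min\{\kappa,1\}$, and sum over $i$. This gives
$$\|u\|_s^s\le\|u\|_\infty^s\Big(|S^c|+2\sum w_{\lambda'}(\gamma)^s\Big),$$
where the sum runs over paths $\gamma$ in $S$ together with an edge from $S^c$ to $\gamma_1$. By parts 2 and 3 of Lemma A.1 and $m(s)<\lambda'^s$, the bracket has bounded expectation. Since $\|u\|_1\le\|u\|_s$, the proof is complete. ∎

### C.2 Proof of Corollary 4.2

If $\kappa<2$, then $\bar dh^2<1$. The cosine tends to zero by part 3 of Theorem 4.1, because the degrees are bounded.

Let $\kappa>2$. For the SNA,
$$\mathbb E\big[y_{\tau^*}^2d^{\rm in}_{\tau^*}\big]=1/\bar d,\qquad\mathbb E\big[(y_{\tau^*}d^{\rm in}_{\tau^*})^2\big]=1.$$
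The recursion for $W$ gives $h^2(1+\operatorname{Var}W)=1+\operatorname{Var}W/\bar d$, and so
$$\operatorname{Var}W=\frac{1-h^2}{h^2-1/\bar d}.$$
Moreover, $\mathbb E[V\sqrt{d_\tau^{\rm in}}]=\bar d$ and $\mathbb EV^2=\bar d+\operatorname{Var}W$. The convergence in part 1 holds with $q=2$ and jointly with the types. The squared cosine therefore tends to
$$\frac{\bar d}{\bar d+\operatorname{Var}W}=\frac{\bar d-h^{-2}}{\bar d-1}.\qquad∎$$

## D Appendix for Section 5

*Proof of Proposition 5.2.* The positive unit vectors $a=\sqrt{d^{\rm in}/M}$ and $b=\sqrt{d^{\rm out}/M}$ satisfy $Lb=a$ and $L^{\mathsf T}a=b$. By Perron–Frobenius they form a top singular pair. Hence $L^\alpha=ab^{\mathsf T}+E$ with $\|E\|=\sigma_2^\alpha$, and $b^{\mathsf T}a=h\le1$.

On the circle $|z|=h/2$,
$$\big\|(z-ab^{\mathsf T})^{-1}\big\|=\Big\|\frac Iz+\frac{ab^{\mathsf T}}{z(z-h)}\Big\|\le\frac6{h^2}.$$
No eigenvalue of $ab^{\mathsf T}+tE$ meets this circle for $0\le t\le1$. Exactly one eigenvalue $\lambda$ of $L^\alpha$ therefore lies outside it. Its unit eigenvector $x$ satisfies $\lambda x=a(b^{\mathsf T}x)+Ex$, so the distance from $x$ to the span of $a$ is at most $2\sigma_2^\alpha/h$. ∎
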